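# Safe and Optimal Robin Parameters in the Generalized Schwarz Algorithm for Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—**We consider the Schwarz algorithm with Robin inner boundary conditions for discrete obstacle problems, with two overlapping subdomains and stiffness matrices that obey the maximum principle. We ask which parameters are safe, and which are best, when the contact set is unknown. If the overlap reaches the Dirichlet boundary and contains mirror images of the two remaining parts, the algorithm converges for all obstacles, initial guesses and nonnegative parameters, and we find its exact worst-case factor. On an interval, the corresponding overlap of one third is sharp. For any overlap, explicit nodal parameters turn the classical factor $\mu^2$ into Young's factor $(1-\sqrt{1-\mu^2})/(1+\sqrt{1-\mu^2})$, near every solution that is strictly complementary in the overlap. No symmetric transmission matrices, local or not, give a better contraction estimate for all contact sets outside the overlap. For the Laplacian on the L-shaped domain, every fixed Robin parameter has worst-case factor $1-\Theta(|\log h|^{-2})$. There the classical factor tends to $1/4$, and the optimal one to $7-4\sqrt3$.

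**Keywords—**Obstacle problems, Generalized Schwarz algorithms, Robin conditions, Maximum principle, Optimal parameters.

## 1. INTRODUCTION

Schwarz algorithms with Dirichlet inner boundary conditions are well understood for obstacle problems, see [1–3]. For linear equations, Robin conditions can be much faster [4–6]. On model domains with overlap $\delta$, the best Robin parameter gives the factor $1-O(\delta^{1/3})$, and second order conditions give $1-O(\delta^{1/5})$ [6]. Exact Dirichlet-to-Neumann conditions give finite termination [7].

Without overlap, energy estimates prove convergence for every positive parameter, also for nonlinear equations [4,8]. With overlap, less is known once Fourier analysis is unavailable. Kimn [9] treats small parameters for the Poisson equation. Loisel and Szyld [10] treat linear equations with one common parameter, under conditions on the subdomain boundaries. Tran [11] treats semilinear equations with sufficiently large parameters, and shows that divergence is possible.

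Zhou, Zeng and Tang [12] introduced Robin conditions for obstacle problems, and further convergence theorems appear in [13,14]. The experiments in [12] vary two independent parameters, and they suggest that the choice matters less as the overlap grows. They also show convergence on an L-shaped domain, where the two inner boundaries meet and the overlap hypothesis of [12] fails.

These observations lead to our question. The parameters must be chosen before the contact set is known. *When is every choice safe, and which choice is best?* We answer this for two subdomains and fixed parameters, under a discrete maximum principle. We impose the Robin condition as an ordinary boundary condition, which differs from the constrained formulation in [12] (see Remark 1). The results are the following.

1. Suppose that the overlap reaches the Dirichlet boundary and satisfies a reflection condition. Then all nonnegative parameters give global convergence for all obstacles (Theorem 4). They may be unequal and may vary from node to node. The bound on the factor is attained. On an interval, the overlap required by the reflection condition is also necessary (Theorem 8).

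2. For any overlap, explicit nodal parameters give Young's factor near every solution that is strictly complementary in the overlap (Theorem 5). No symmetric transmission matrices give smaller contraction constants for all contact sets outside the overlap. For symmetric decompositions and equal matrices, the same lower bound holds for the worst asymptotic factor (Theorem 7). In this sense, nonlocal conditions are no better than Robin conditions.

3. The L-shaped domain satisfies the reflection condition with equality, so the algorithm always converges there. However, with any fixed parameters its worst-case factor tends to $1$ as $h\to0$, while the classical factor stays below $1/4$. The optimal nodal parameters have a global factor below $1/3$. Under strict complementarity in the overlap, their asymptotic factor is below $7-4\sqrt3\approx0.072$ (Theorem 9).

To our knowledge, neither the reflection criterion nor the exact optimum was known. Several ingredients are classical. The reflection comparison is that of the moving plane method [15]. The optimal factor has the form found by Young for overrelaxation [16]. Fitting a sparse matrix on a test vector is the idea of probing [17]. The squared logarithm has the same origin as in substructuring [18]. Coefficients adapted to corners were studied for linear nonoverlapping methods in [19].

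Section 2 sets up the problem and the algorithms. Section 3 deals with arbitrary parameters and Section 4 with optimal ones. Section 5 applies the results to the three test domains of [12].

## 2. OBSTACLE PROBLEM AND GENERALIZED SCHWARZ ALGORITHMS

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain, and let $V^h\subset H^1_0(\Omega)$ be a linear finite element space. We identify its functions with their values on the set $\Omega_h$ of nodes in $\Omega$. Let $B$ be the stiffness matrix of a self-adjoint elliptic operator and $F$ a load vector. The obstacle problem is to find $u_h$ with $\phi\le u_h\le\psi$ such that
$$\langle Bu_h-F,\,v-u_h\rangle\ge0\qquad\text{whenever }\phi\le v\le\psi. \tag{1}$$
The values $\phi_x=-\infty$ and $\psi_x=+\infty$ are allowed. We call $u_h$ *strictly complementary* at $x$ if either $\phi_x<(u_h)_x<\psi_x$ or $(Bu_h-F)_x\ne0$.

The signs $\le,\ge$ and $|\cdot|$ are understood entrywise. The signs $\succeq,\succ$ refer to quadratic forms, and $\operatorname{spr}$ is the spectral radius. Throughout, $\{i,j\}=\{1,2\}$.

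Let $\Omega=\Omega_1\cup\Omega_2$, where the open sets $\Omega_i$ are resolved by the mesh, and put $\Omega_0=\Omega_1\cap\Omega_2$. The nodes fall into five classes:

- the nonempty sets $\Gamma_i=\Omega_h\cap\partial\Omega_i$;
- the set $I_0$ of nodes in $\Omega_0$;
- the sets $I_i$ of nodes outside $\overline\Omega_i$.

The nodes in $\Omega_i$ form $\Omega_{ih}=I_0\cup\Gamma_j\cup I_j$. We write $B=B_0+B_1+B_2$. Here $B_0$ is assembled over $\Omega_0$ and acts on $\Gamma_1\cup I_0\cup\Gamma_2$, while $B_i$ is assembled over $\Omega\setminus\Omega_i$ and acts on $\Gamma_i\cup I_i$. A *Z-matrix* is a matrix with nonpositive off-diagonal entries. We always assume the following.

**(H)** $B_0,B_1,B_2$ are symmetric positive semidefinite Z-matrices, $B_0$ is irreducible, and each $B_0+B_i$ is positive definite on the nodes on which it acts.

The first requirement holds, for instance, for the Laplacian on a nonobtuse mesh. The other two say that the overlap is connected and that the Neumann subproblems are uniquely solvable.

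Given a symmetric matrix $P_i$ on $\Gamma_i$, define
$$g_i(v)=(B_0v)|_{\Gamma_i}+P_i\,v|_{\Gamma_i}. \tag{2}$$
The first term is the variational conormal derivative. The Robin expression $\theta_iv+(1-\theta_i)\partial v/\partial n_i$, with $0\le\theta_i<1$, corresponds to taking $P_i$ equal to $\theta_i/(1-\theta_i)$ times the lumped mass matrix of $\Gamma_i$. The classical algorithm is the limit $\theta_i\to1$. General matrices $P_i$ include higher order and nonlocal conditions.

The subproblem on $\Omega_i$ with data $g$ is to find $w$ on $\Omega_{ih}\cup\Gamma_i$ such that
$$g_i(w)=g,\qquad \phi_x\le w_x\le\psi_x,\qquad (Bw-F)_x(s-w_x)\ge0 \tag{3}$$
for all $x\in\Omega_{ih}$ and all real $s\in[\phi_x,\psi_x]$. Let $\mathcal R_i(v)$ be the solution for $g=g_i(v)$, extended by $v$ to $I_i$.

**ALGORITHM AGSA.**

Step 1. Choose $u^0\in V^h$ and positive weights with $\omega_1+\omega_2=1$. Set $n:=0$.

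Step 2. Compute $u^{n,i}=\mathcal R_i(u^n)$ for $i=1,2$.

Step 3. Set $u^{n+1}=\omega_1u^{n,1}+\omega_2u^{n,2}$, increase $n$, and return to Step 2.

**ALGORITHM MGSA.**

Step 1. Choose $u^0\in V^h$. Set $n:=0$.

Step 2. Compute $u^{n,1}=\mathcal R_1(u^n)$.

Step 3. Set $u^{n+1}=\mathcal R_2(u^{n,1})$, increase $n$, and return to Step 2.

**REMARK 1.** In [12], the Robin condition also constrains the test functions, so each step minimizes the global energy. That version can stall on the L-shaped domain of Section 5. Take the one-sided difference quotient as normal derivative, with $\theta_i<1$, $\phi=0$, $\psi=1$ and $f=-1$, so that $u_h=0$. Let $u^0$ equal $h^2$ at the node $(\frac12-h,\frac12-h)$ and vanish at all other nodes. In both subproblems, the constraint makes the correction at that node a positive multiple of the correction at a node of $\Gamma_i$. Hence every feasible correction is nonnegative. Since $Bu^0-F\ge0$, the iteration stays at $u^0$. We therefore work with (3), which is the usual meaning of a Robin condition.

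## 3. CONVERGENCE THEOREMS FOR ARBITRARY PARAMETERS

We use the following standard facts about symmetric Z-matrices [20].

- A positive definite one has a nonnegative inverse. Raising its entries within the class keeps it positive definite and lowers the inverse entrywise.
- Eliminating a positive definite block preserves the sign pattern and irreducibility.
- If $Xz\ge0$ for some $z>0$, then $X\succeq0$. If moreover $X$ is irreducible and $Xz\ne0$, then $X\succ0$.
- Proper principal submatrices of an irreducible semidefinite one are positive definite.

Eliminating $I_0$ from $B_0$ and $I_i$ from $B_i$ gives the Schur complements
$$\mathcal A=\begin{pmatrix}A_1&-C_1\\-C_2&A_2\end{pmatrix}\ \text{ on }\Gamma_1\cup\Gamma_2,\qquad \Lambda_i\ \text{ on }\Gamma_i .$$
By (H), $\mathcal A$ is irreducible, $A_i\succ0$, and $0\ne C_1=C_2^T\ge0$. Put
$$S_i=A_i+\Lambda_i,\qquad M_i=A_i+P_i,\qquad L_i=M_i-C_iS_j^{-1}C_j .$$
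We call $P_i$ *admissible* if $L_i\succ0$. By (H), every $P_i\succeq0$ is admissible.

**LEMMA 1.** *Let $P_i$ be admissible. Then (3) has a unique solution, which is Lipschitz continuous in $g$ and equals $u_h$ for $g=g_i^*:=g_i(u_h)$. The difference $e$ of any two solutions satisfies*
$$e_x(Be)_x\le0,\qquad x\in\Omega_{ih}. \tag{4}$$

**PROOF.** Problem (3) is the optimality system of a quadratic functional on a box. Its matrix is $B_0+B_j+P_i$, whose Schur complement on $\Gamma_i$ is $L_i$, so it is positive definite. By (1), $u_h$ solves (3) for $g=g_i^*$. To obtain (4), test each solution at $x$ with the value of the other and add. ∎

Define $\Phi_i(g)=g_j(w)$, where $w$ solves (3). Then $\Phi_i(g_i^*)=g_j^*$. The data $g_i^n=g_i(u^n)$ satisfy
$$g_1^{n+1}=\Phi_2(\Phi_1(g_1^n))\ \text{ in MGSA},\qquad g_i^{n+1}=\omega_ig_i^n+\omega_j\Phi_j(g_j^n)\ \text{ in AGSA}. \tag{5}$$
By Lemma 1, geometric convergence of the data implies geometric convergence of $u^n$ to $u_h$. The *factor* of MGSA always refers to one full sweep.

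For lower bounds we use four *model problems*. Declare each of $\Gamma_1,\Gamma_2$ to be pinned or free. At the nodes of a pinned interface, let $\phi=0$ and $F=-1$. At all other nodes, let $\phi=-\infty$ and $F=0$. Let $\psi=+\infty$. Then $u_h=0$ is strictly complementary everywhere. Near $g_i^*=0$, the map $\Phi_i$ is linear, with matrix
$$T_i^\infty=-C_jM_i^{-1}\ \ (\Gamma_j\text{ pinned}),\qquad T_i^0=(M_j-S_j)S_j^{-1}C_jL_i^{-1}\ \ (\Gamma_j\text{ free}). \tag{6}$$
Indeed, the traces $v$ on $\Gamma_i$ and $u$ on $\Gamma_j$ satisfy $g=M_iv-C_iu$ and $\Phi_i(g)=M_ju-C_jv$. In the first case $u=0$, and in the second $S_ju=C_jv$.

The *asymptotic factor* of a model problem is the spectral radius of the product of its two matrices. In the *free problem* both interfaces are free, and in the *pinned problem* both are pinned.

The Perron–Frobenius theorem gives positive numbers $\mu,\xi$ and nonnegative vectors $(z_1,z_2)$, $(y_1,y_2)$ with
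$$C_iz_j=\mu S_iz_i,\qquad C_iy_j=\xi A_iy_i\qquad(i=1,2), \tag{7}$$
where $\mu$ and $\xi$ are the spectral radii of these two eigenproblems. The vectors are positive because $\mathcal A$ is irreducible. We have $\mu<1$ since $B\succ0$, and $\mu^2$ is the factor of the classical algorithm for the free problem. We have $\xi\le1$, with $\xi<1$ exactly when $B_0$ is nonsingular. For the Laplacian, this means that the overlap is coupled to the Dirichlet boundary.

We shall also need a comparison principle:
$$B_0e\le0\text{ on }I_0\ \Longrightarrow\ (B_0e)|_{\Gamma_1\cup\Gamma_2}\ge\mathcal A\,e|_{\Gamma_1\cup\Gamma_2}. \tag{8}$$
The difference of the two sides is $(B_0)_{\Gamma I}(B_0)_{II}^{-1}(B_0e)|_{I_0}$, which is nonnegative. The same statement holds for $B_i$, $I_i$ and $\Lambda_i$.

In place of Conditions A and B of [12], we use the following.

**CONDITION C.** $\Lambda_i\ge A_i$ entrywise, for $i=1,2$.

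**LEMMA 2.** *Let $R$ be an injective map on $\Gamma_i\cup I_i$ that fixes every node of $\Gamma_i$, sends $I_i$ into $I_0$, and satisfies $(B_0)_{Rx,Rx'}=(B_i)_{x,x'}$ for all $x,x'$. Then $\Lambda_i\ge A_i$.*

**PROOF.** Extend a vector $u\ge0$ on $\Gamma_i$ to $w\ge0$ with $B_iw=0$ on $I_i$. Put $e_{Rx}=w_x$, and $e=0$ at all other nodes. Then $B_0e$ vanishes on $R(I_i)$, is nonpositive on the rest of $I_0$, and equals $\Lambda_iu$ on $\Gamma_i$. By (8), $\Lambda_iu\ge A_iu$. ∎

**REMARK 2.** For the Laplacian, Lemma 2 applies when the inner boundary of $\Omega_i$ is flat and the mirror image of $\Omega\setminus\overline\Omega_i$ across it, with its mesh, lies in the overlap. For the five-point stencil, the directions of the mesh diagonals do not matter. The two inner boundaries may meet on $\partial\Omega$.

The maps $\Phi_i$ need not preserve order, because the two terms in (2) compete. The next lemma supplies a substitute. For a diagonal matrix $c\ge0$ on $\Omega_{ih}$, put $T(c)g=g_j(e)$, where
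$$(B+c)e=0\ \text{ on }\Omega_{ih},\qquad g_i(e)=g. \tag{9}$$

**LEMMA 3.** *Let $P_1,P_2$ be diagonal and nonnegative.*

*(i) Suppose that, in two weighted $\ell^1$ norms, $\|T(c)g\|\le q\|g\|$ for all $c$ and all $g\ge0$. Then $\Phi_i$ has Lipschitz constant $q$ in these norms, for all obstacles and loads.*

*(ii) Assume Condition C and $g\ge0$. Then $v=e|_{\Gamma_i}$, $u=e|_{\Gamma_j}$ and $\sigma=(B_0e)|_{\Gamma_j}$ satisfy $u,v\ge0$ and*
$$g\ge M_iv-C_iu,\qquad A_ju-C_jv\le\sigma\le-A_ju. \tag{10}$$
*In particular,*
$$2A_ju\le C_jv,\qquad |T(c)g|\le C_jv-A_ju+P_ju. \tag{11}$$

**PROOF.** (i) Splitting $g$ into its positive and negative parts extends the bound to all $g$. Let $e$ be the difference of the solutions of (3) for $g$ and $\tilde g$. Put $c^{(k)}_x=-(Be)_x/e_x$ where $e_x\ne0$, and $c^{(k)}_x=k$ where $e_x=0$. By (4), $c^{(k)}\ge0$. The solutions of (9) with $c^{(k)}$ and data $g-\tilde g$ are penalty approximations of $e$, and they converge to $e$ as $k\to\infty$. Hence
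$$\Phi_i(g)-\Phi_i(\tilde g)=\lim_{k\to\infty} T(c^{(k)})(g-\tilde g),$$
which gives the claim.

(ii) The matrix of (9) is a positive definite Z-matrix. So $e\ge0$, and then $Be\le0$ on $\Omega_{ih}$. By (8), we obtain $g\ge M_iv-C_iu$ and $\sigma\ge A_ju-C_jv$. On $\Gamma_j$, the analogue of (8) for $B_j$ and Condition C give
$$\sigma\le-(B_je)|_{\Gamma_j}\le-\Lambda_ju\le-A_ju .$$
This proves (10) and the first inequality in (11). Since $C_jv\ge0$, (10) also gives $|\sigma|\le C_jv-A_ju$. Finally, $T(c)g=\sigma+P_ju$. ∎

**THEOREM 4.** *Assume Condition C, and let $P_1,P_2$ be any nonnegative diagonal matrices. For all obstacles and loads, $\Phi_1$ and $\Phi_2$ have Lipschitz constant $\xi$ in the norms*
$$\|g\|_i=\langle A_iy_i,\ M_i^{-1}|g|\rangle .$$
*If $B_0$ is nonsingular, both algorithms converge to $u_h$ from every $u^0$. The data error contracts by $\xi^2$ per sweep of MGSA, and by $1-(1-\xi)\min\omega_i$ per step of AGSA. The factor $\xi^2$ is attained by the pinned problem with $P_1=P_2=0$.*

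**PROOF.** By (7), $A_iy_i\ge0$. The matrices $M_i^{-1}$ and $A_i^{-1}$ have the same zero pattern, and $y_i>0$. So the weights $M_i^{-1}A_iy_i$ are positive, and Lemma 3 applies.

Let $g\ge0$ and $g'=T(c)g$, and put $H_k=A_k^{-1}C_k$ for $k=1,2$. By (11), $H_jv-u\ge u$. Therefore
$$M_j(H_jv-u)=C_jv-A_ju+P_j(H_jv-u)\ge C_jv-A_ju+P_ju\ge|g'| .$$
Together with (10) and $0\le M_i^{-1}\le A_i^{-1}$, this yields
$$M_j^{-1}|g'|\le H_jv-u,\qquad M_i^{-1}g\ge v-H_iu .$$
The parameters have disappeared from the right-hand sides. Put $\bar v=\langle A_iy_i,v\rangle$ and $\bar u=\langle A_jy_j,u\rangle\ge0$. By (7),
$$\langle A_jy_j,H_jv\rangle=\xi\bar v,\qquad \langle A_iy_i,H_iu\rangle=\xi\bar u .$$
Since $\xi\le1$, we conclude that
$$\|g'\|_j\le\xi\bar v-\bar u\le\xi(\bar v-\xi\bar u)\le\xi\|g\|_i .$$

The rates follow from (5), where for AGSA we measure the larger of the two data errors. If $P_1=P_2=0$, then $T_2^\infty T_1^\infty=C_1A_2^{-1}C_2A_1^{-1}$, which has spectral radius $\xi^2$. ∎

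## 4. GENERALIZED SCHWARZ ALGORITHM WITH OPTIMAL PARAMETERS

In this section the overlap is arbitrary, and Condition C is not assumed. Define $t\in(0,\mu)$ by
$$t+\frac1t=\frac2\mu,\qquad\text{that is,}\qquad t^2=\frac{1-\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}} .$$
Let $P_i^*$ be the diagonal matrix determined by
$$(A_i+P_i^*)z_i=t^{-1}C_iz_j. \tag{12}$$
It depends on the dominant mode of the classical linear iteration, and not on the obstacles or the load.

By (7), $P_i^*z_i=(\mu/t-1)S_iz_i+\Lambda_iz_i$ and $S_iz_i\ge0$. Under Condition C we have $\Lambda_iz_i\ge\frac12S_iz_i$. In that case $P_i^*\ge0$, and Theorem 4 applies to it. In general we do not require $P_i^*\ge0$.

**THEOREM 5.** *The matrices $P_i^*$ are admissible. Let $P_i=P_i^*$, let $u_h$ be strictly complementary on $I_0$, and let $Z$ be its set of contact nodes in $I_0$. There are norms, depending on the obstacles and the load only through $Z$, in which each $\Phi_i$ has Lipschitz constant $t$ near $g_i^*$. Hence MGSA converges locally with factor at most $t^2$.*

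*If the obstacles are infinite on $I_0$, in particular if $I_0$ is empty, the estimate and the convergence are global.*

**PROOF.** Consider the symmetric Z-matrices
$$X_0=\begin{pmatrix}M_i&-C_i\\-C_j&M_j\end{pmatrix},\qquad X_1=\begin{pmatrix}tM_i&-C_i\\-C_j&tM_j\end{pmatrix},$$
$$X_2=\begin{pmatrix}M_i&-C_i\\-C_j&M_j+2(\Lambda_j-P_j)\end{pmatrix}.$$
By (12), $X_0(z_i,z_j)$ is nonnegative and nonzero, and $X_1(z_i,z_j)=0$. The last block of $X_2$ is $2S_j-M_j$, so
$$X_2(tz_i,z_j)=\big(0,\ (2/\mu-1/t-t)\,C_jz_i\big)=0 .$$
Thus $X_0\succ0$ and $X_1,X_2\succeq0$. The Schur complement of $(X_0+X_2)/2$ on $\Gamma_i$ is $L_i$. So $P_i^*$ is admissible.

Let $\mathcal A^Z$ be the Schur complement of $B_0$ after the rows and columns in $Z$ have been deleted. It is a Z-matrix. For nonnegative interface values, the corresponding extension vanishes on $Z$ and is nonnegative, so it satisfies $B_0e\le0$ on $I_0$. By (8), $\mathcal A^Z\ge\mathcal A$ entrywise. Hence the three definiteness properties persist when $\mathcal A$ is replaced by $\mathcal A^Z$. For the rest of the proof, $M_k$ and $C_k$ are formed from $\mathcal A^Z$. Put
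$$G_i=M_i-C_iM_j^{-1}C_j\succ0,\qquad \|g\|_i^2=\langle G_i^{-1}g,g\rangle,\qquad Y=M_j^{-1/2}C_jM_i^{-1/2}.$$
From $X_1\succeq0$ and $X_2\succeq0$ we get, respectively,
$$\|Y\|_2\le t,\qquad G_j+2(\Lambda_j-P_j)\succeq0. \tag{13}$$

Take two data near $g_i^*$. By continuity and strict complementarity, the difference $e$ of their solutions vanishes on $Z$ and satisfies $B_0e=0$ on $I_0\setminus Z$. If the obstacles are infinite on $I_0$, this holds for any two data, with $Z=\emptyset$. Let $g$ and $g'$ be the differences of the data and of their images under $\Phi_i$. With $v=e|_{\Gamma_i}$ and $u=e|_{\Gamma_j}$, we have $g=M_iv-C_iu$ and $g'=M_ju-C_jv$. Hence
$$r:=C_jM_i^{-1}g=G_ju-g'.$$
Summing (4) over $\Gamma_j\cup I_j$ gives
$$\langle g'-P_ju,u\rangle\le-\langle B_je,e\rangle\le-\langle\Lambda_ju,u\rangle .$$
By (13), $2\langle g',u\rangle\le\langle G_ju,u\rangle$. Therefore
$$\|r\|_j^2=\langle G_ju,u\rangle-2\langle g',u\rangle+\|g'\|_j^2\ge\|g'\|_j^2 .$$
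Finally, write $g=M_i^{1/2}\hat g$. Then
$$\|g\|_i^2=\langle(I-Y^TY)^{-1}\hat g,\hat g\rangle,\qquad \|r\|_j^2=\langle Y^TY(I-Y^TY)^{-1}\hat g,\hat g\rangle .$$
By (13), $\|g'\|_j\le\|r\|_j\le t\|g\|_i$. ∎

We now show that $t$ cannot be improved. Call the decomposition *symmetric* if, for a suitable numbering of the nodes, $A_1=A_2$, $\Lambda_1=\Lambda_2$ and $C_1=C_2\succ0$. If also $P_1=P_2$, we drop the subscripts and put
$$W=C-CS^{-1}CS^{-1}C .$$

**LEMMA 6.** *Let the decomposition be symmetric, and let $P_1=P_2$ be admissible. Then $T^0$ has real eigenvalues. For every $v\ne0$,*
$$\lambda_{\max}(T^0)\ge\mu-\mu(1-\mu^2)\frac{\langle L^{-1}Sz,Sz\rangle}{\langle Sz,z\rangle},\qquad \lambda_{\min}(T^0)\le\mu-\frac{\langle Wv,v\rangle}{\langle Lv,v\rangle}. \tag{14}$$

**PROOF.** The matrix $X=S^{-1/2}CS^{-1/2}$ has its spectrum in $(0,\mu]$. Hence $W=S^{1/2}(X-X^3)S^{1/2}\succ0$. By (6),
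$$L^{-1}T^0L=S^{-1}C-L^{-1}W. \tag{15}$$
Both terms are self-adjoint for the inner product $\langle W\cdot,\cdot\rangle$. The Rayleigh quotient at $z$ gives the first bound, since $Wz=\mu(1-\mu^2)Sz$. For the second, note that the eigenvalues of $S^{-1}C$ are at most $\mu$, and that $\lambda_{\max}(L^{-1}W)\ge\langle Wv,v\rangle/\langle Lv,v\rangle$. ∎

**THEOREM 7.** *Let $P_1,P_2$ be any admissible matrices, diagonal or not.*

*(i) For any norms on the two data spaces, the numbers $q_i=\max(\|T_i^0\|,\|T_i^\infty\|)$ satisfy $q_1q_2\ge t^2$.*

*(ii) If the decomposition is symmetric and $P_1=P_2$, then the free problem or the pinned problem has asymptotic factor at least $t^2$.*

*Equality holds in (i) for $P_i^*$ and suitable norms, and in (ii) for $P_i^*$.*

**PROOF.** We use one elementary fact. For $0<q<1$, the inequality
$$(\mu-q)(1-q\mu)\le q(1-\mu^2) \tag{16}$$
is equivalent to $q+1/q\le2/\mu$, and so to $q\ge t$.

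(i) We have $q_i>0$. Rescale one norm so that $q_1=q_2=q$, and suppose that $q<t$. Put $m_i=M_iz_i$ and $s_i=S_iz_i$. By (6) and (7),
$$T_i^\infty m_i=-\mu s_j,\qquad T_i^0(m_i-\mu^2s_i)=\mu(m_j-s_j). \tag{17}$$
Let $\alpha=\|m_1\|+\|m_2\|>0$ and $\gamma=\|m_1-s_1\|+\|m_2-s_2\|$. The first identity gives $\mu(\|s_1\|+\|s_2\|)\le q\alpha$, whence $\mu\gamma\ge(\mu-q)\alpha$. In the second identity, write
$$m_i-\mu^2s_i=\mu^2(m_i-s_i)+(1-\mu^2)m_i .$$
Summing over $i$ gives $\mu\gamma\le q\mu^2\gamma+q(1-\mu^2)\alpha$, that is, $(1-q\mu)\mu\gamma\le q(1-\mu^2)\alpha$. The two bounds on $\gamma$ imply (16), a contradiction.

(ii) Suppose that $q=\max(\operatorname{spr}T^0,\operatorname{spr}T^\infty)<t$. From $\operatorname{spr}(CM^{-1})\le q$ we get $M\succeq C/q$. With $X$ as in Lemma 6,
$$L\succeq S^{1/2}(X/q-X^2)S^{1/2}\succ0 .$$
Hence $\langle L^{-1}Sz,Sz\rangle\le\langle Sz,z\rangle/(\mu/q-\mu^2)$. The first bound in (14) now gives
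$$q\ge\mu-\frac{q(1-\mu^2)}{1-q\mu}.$$
This is (16) again.

The equality statements follow from Theorem 5 with $Z=\emptyset$. ∎

**REMARK 3.** Letting the norms depend on the problem does not help in (i). Consider the single problem with $F=0$, with $\phi=0$ on $\Gamma_1\cup\Gamma_2$, and with no other constraint. It satisfies the hypothesis of Theorem 5. Its maps $\Phi_i$ are positively homogeneous, and
$$\Phi_i(-m_i)=\mu s_j,\qquad \Phi_i(m_i-\mu^2s_i)=\mu(m_j-s_j).$$
The proof of (i) shows that the product of their Lipschitz constants near $0$ is at least $t^2$.

## 5. EXAMPLES

We take the Laplacian on the three domains used in [12], with uniform meshes that resolve the subdomains. In two dimensions the mesh squares are cut by parallel diagonals. Each $B_k$ is then a five-point matrix, in which edges on the boundary of the corresponding part have weight $1/2$.

In the first example, $\Omega=(0,1)$, $\Omega_1=(0,\frac12+\rho)$ and $\Omega_2=(\frac12-\rho,1)$, where $0<\rho<\frac12$. Put $\delta=2\rho$, $\ell=\frac12-\rho$ and $b_i=\delta\theta_i/(1-\theta_i)$. Then $A_i=C_i=1/\delta$ and $\Lambda_i=1/\ell$. So Condition C says that $\rho\ge1/6$, or that the overlap covers at least one third of $\Omega$. Here $\xi=1$, and we use Lemma 3 directly.

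**THEOREM 8.** *On the interval, MGSA converges for all obstacles, loads, initial guesses and $\theta_1,\theta_2\in(0,1)$ if and only if $\rho\ge1/6$. In that case its factor is at most*
$$\prod_{i=1}^2\frac{\max(1,b_i-1)}{1+b_i}.$$

**PROOF.** Let $\rho\ge1/6$. By (10) and (11),
$$\delta g\ge(1+b_i)(v-u),\qquad u-v\le\delta\,T(c)g\le(b_j-1)u,\qquad 0\le u\le v-u .$$
So $\Phi_i$ has Lipschitz constant $\max(1,b_j-1)/(1+b_i)$. The product of the two constants is less than $1$.

Let $\rho<1/6$, so that $s=\delta/\ell<1$. By (6),
$$T_i^\infty=-\frac1{1+b_i},\qquad T_i^0=\frac{b_j-s}{s+(1+s)b_i}.$$
As $b_1\to\infty$ and $b_2\to0$, the product $T_2^0T_1^\infty$ tends to $-1/s$. Fix $b_1>s>b_2>0$ with $T_2^0T_1^\infty<-1$, and take the model problem in which only $\Gamma_2$ is pinned.

Then $\Phi_2$ is linear with positive slope. The map $\Phi_1$ is continuous and piecewise affine, with the negative slopes $T_1^\infty$ and $T_1^0$. Thus $\Phi_2\circ\Phi_1$ is injective and its fixed point $0$ is repelling. The iterates do not converge to $u_h$ unless $g_1(u^0)=0$. ∎

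In the second example, $\Omega$ is the L-shaped union of
$$\Omega_1=(0,\tfrac12)\times(0,1),\qquad \Omega_2=(0,1)\times(0,\tfrac12),$$
and $N=1/(2h)\ge3$. Label the nodes of the closed overlap square by $(k,l)$, $0\le k,l\le N$, counting from the reentrant corner. Then $\Gamma_1=\{(0,l)\}$ and $\Gamma_2=\{(k,0)\}$, with $1\le k,l\le N-1$.

The three squares that make up $\Omega$ are congruent, so $A_1=A_2=\Lambda_1=\Lambda_2=A$. Condition C holds with equality, $S=2A$, $\mu=\xi/2$, and we may take $y=z$. Also $B_0\succ0$.

The entry $C_{lk}$ is the discrete Green's function of the square at the nodes $(1,l)$ and $(k,1)$. Let $(\lambda_a,\chi_a)$ be the orthonormal eigenpairs of the one-dimensional second difference matrix. In this sine basis, $C$ has the entries $\chi_a(1)\chi_b(1)/(\lambda_a+\lambda_b)$. This is a diagonally scaled Cauchy matrix, so $C\succ0$ and the decomposition is symmetric. A parameter $\theta_i$ gives $P_i=\beta_iI$ with $\beta_i=h\theta_i/(1-\theta_i)$.

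**THEOREM 9.** *On the L-shaped domain the following statements hold. The limits and orders refer to $N\to\infty$.*

*(i) Both algorithms converge for all obstacles, loads, initial guesses and nonnegative diagonal $P_i$, and $1-\xi=\Theta(\log^{-2}N)$. The classical factor $\mu^2$ is less than $1/4$ and tends to $1/4$.*

*(ii) For fixed $\theta_1,\theta_2\in[0,1)$, the pinned problem has asymptotic factor $1-\Theta(\log^{-2}N)$. If $\theta_1=\theta_2$, so does the free problem.*

*(iii) For the free problem, the infimum of the asymptotic factor over $\theta_1=\theta_2\in[0,1)$ tends to $1/4$.*

*(iv) With $P_i=P_i^*$, MGSA contracts the data error globally by a factor less than $1/3$, for all obstacles and loads. If $u_h$ is strictly complementary on $I_0$, then*
$$\limsup_{n\to\infty}\|u^n-u_h\|^{1/n}\le t^2<7-4\sqrt3 .$$
*For any admissible $P_1=P_2$, the free or the pinned problem has asymptotic factor at least $t^2$, and $t^2\to7-4\sqrt3$.*

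**PROOF.** We write $c_0,c_1,\dots$ for absolute positive constants.

*A slow vector.* For $v$ on the interface, put $v_0=v_N=0$. We claim that
$$\langle Av,v\rangle\ge\sum_{k=1}^{N-1}\frac{v_k^2}{2k},\qquad \langle(A-C)v,v\rangle\le\sum_{m=0}^{N-1}(m+1)(v_{m+1}-v_m)^2. \tag{18}$$
The form $\langle Av,v\rangle$ is the least energy of a function on the square that equals $v$ on $\Gamma_1$ and vanishes on the rest of the boundary. The paths $(0,k)\to(k,k)\to(k,0)$ have $2k$ edges each and share no edge. The Cauchy–Schwarz inequality along them gives the first bound.

Likewise, $2\langle(A-C)v,v\rangle$ is the least energy with the values $v$ on both interfaces. The trial function $v_{\max(k,l)}$ gives the second bound.

Let $\beta\ge0$ and $R=\min(N,1/\beta)$, and suppose that $R$ exceeds a sufficiently large absolute constant. For $k\ge1$, take
$$v_k=\max\{0,\ \min(\log k,\ \log(R/k))\}.$$
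The terms with $R^{1/3}\le k\le R^{2/3}$ show that $\langle Av,v\rangle\ge c_0\log^3R$. The increments $|v_{m+1}-v_m|$ are at most $1/m$ for $1\le m<R$, and vanish otherwise. So $\langle(A-C)v,v\rangle\le c_1\log R$. Moreover,
$$\beta\sum_k v_k^2\le\beta\int_0^R\log^2(R/x)\,dx=2\beta R\le2 .$$
Consequently,
$$\langle(A+\beta I-C)v,v\rangle\le\varepsilon\langle Av,v\rangle,\qquad \varepsilon=c_2/\log^2R<1. \tag{19}$$

*Proof of (i).* Convergence follows from Theorem 4. Taking $\beta=0$ in (19) gives $1-\xi\le c_2/\log^2N$.

For the opposite bound, we first show that $(C\mathbf 1)_l\le2/l$. This entry is the value at $(1,l)$ of the discrete harmonic function that equals $1$ on $\Gamma_2$ and $0$ on the rest of the boundary. Consider the rectangle $0\le k\le l$, $0\le m\le2l$, and on it the function
$$\frac{(m-l)^2+k(2l-k)}{l^2}.$$
It is discrete harmonic and nonnegative, and it is at least $1$ on the sides $m=0$, $m=2l$ and $k=l$. By the maximum principle, it is an upper barrier on the part of the rectangle that lies in the square. Its value at $(1,l)$ is at most $2/l$.

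Next we use the discrete Sobolev inequality [21, Chapter 4]. A finite element function $U$ on the square that vanishes on one side satisfies $\|U\|_\infty^2\le c_3\log N\int|\nabla U|^2$. For the harmonic extension of $z$ from both interfaces, this gives
$$\|z\|_\infty^2\le2c_3\log N\,(1-\xi)\langle Az,z\rangle. \tag{20}$$
Therefore
$$\xi\langle Az,z\rangle=\langle Cz,z\rangle\le\|z\|_\infty^2\sum_{l<N}\frac2l\le c_4\log^2N\,(1-\xi)\langle Az,z\rangle .$$
So $1-\xi\ge1/(1+c_4\log^2N)$. The statements on $\mu=\xi/2$ follow.

*Proof of (ii).* By Theorem 4, both factors are at most $\xi^2$. Use (19) with $\beta=\max(\beta_1,\beta_2)$. For fixed $\theta_i$, the number $R$ is at least a fixed multiple of $N$. By (19), $\langle Cv,v\rangle\ge(1-\varepsilon)\langle M_iv,v\rangle$ for both $i$. Hence
$$\operatorname{spr}(T_2^\infty T_1^\infty)=\|M_1^{-1/2}CM_2^{-1/2}\|_2^2\ge(1-\varepsilon)^2 .$$

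Now let $\beta_1=\beta_2=\beta$. Since $\mu<1/2$, we have $W\succeq\frac34C$. Since $CA^{-1}C\succeq2C-A$, we have
$$L\preceq(A+\beta I-C)+\tfrac12A .$$
By (14) and (19),
$$\lambda_{\min}(T^0)\le\frac12-\frac{\frac34(1-\varepsilon)}{\frac12+\varepsilon}\le-1+\frac92\,\varepsilon. \tag{21}$$
This proves (ii).

*Proof of (iii).* By (15), $\operatorname{spr}T^0\to\mu<1/2$ as $\beta\to\infty$. So the infimum is less than $1/4$.

If $\beta\le(\log N)^{-1/2}$, then $R\to\infty$ uniformly in $\beta$. In this range, (21) gives $\operatorname{spr}T^0\ge1-o(1)$.

Suppose that $\beta>(\log N)^{-1/2}$. By (20) and (i),
$$\xi^2\|Az\|_2^2=\|Cz\|_2^2\le\|z\|_\infty^2\sum_l\frac4{l^2}\le\frac{c_5}{\log N}\langle Az,z\rangle .$$
Since $L\succeq\beta I$, the first bound in (14) gives, for large $N$,
$$\lambda_{\max}(T^0)\ge\mu-\frac{c_6}{\beta\log N}\ge\frac12-o(1).$$
This proves (iii).

*Proof of (iv).* By (12), $P^*z=\kappa Az$ with $\kappa=2\mu/t-1>1$. Apply Lemma 3 with the norm $\|g\|=\langle z,|g|\rangle$. Put $\bar v=\langle Az,v\rangle$ and $\bar u=\langle Az,u\rangle$. Pairing (10) and (11) with $z$, and using $Cz=2\mu Az$, gives
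$$0\le\bar u\le\mu\bar v,\qquad \|g\|\ge(1+\kappa)\bar v-2\mu\bar u,\qquad \|T(c)g\|\le2\mu\bar v+(\kappa-1)\bar u .$$
The ratio of the last two bounds is largest at $\bar u=\mu\bar v$. So $\Phi_i$ has the global Lipschitz constant
$$\frac{\mu(1+\kappa)}{1+\kappa-2\mu^2}=\frac{\mu}{1-t\mu}=\frac{\mu}{\sqrt{1-\mu^2}}<\frac1{\sqrt3}.$$
The data therefore enter the neighborhoods of Theorem 5, which gives the asymptotic bound. The lower bound is Theorem 7(ii). Finally, $t$ increases with $\mu$ and equals $2-\sqrt3$ at $\mu=1/2$. ∎

In the third example, $\Omega=(0,1)^2$, and the subdomains are those of the first example multiplied by $(0,1)$. Define $\eta>0$ by $\cosh\eta h=2-\cos\pi h$. All the Schur complements are diagonal in the sine basis, and the decomposition is symmetric. The vectors $y_i$ and $z_i$ are the nodal values of $\sin\pi x_2$. On this vector, $A$, $\Lambda$ and $C$ act as $\sinh\eta h$ times $\coth\eta\delta$, $\coth\eta\ell$ and $1/\sinh\eta\delta$, respectively. Hence
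$$\mu=\frac{\sinh\eta\ell}{\sinh\eta(\ell+\delta)},\qquad \xi=\frac1{\cosh\eta\delta},\qquad P^*=\frac{\sinh\eta h}{\sinh\eta\delta}\Big(\frac1t-\cosh\eta\delta\Big)I .$$
For $\rho\ge1/6$, Lemma 2 and Theorem 4 give global convergence for all parameters. For every $\rho$, the optimal condition is a constant Robin condition. As $\delta\to0$,
$$1-t^2\sim2\sqrt{2\pi\coth(\pi/2)\,\delta}.$$

Here the lower bound for asymptotic factors extends to unequal matrices. Suppose that $\sin\pi x_2$ is an eigenvector of admissible $P_1$ and $P_2$, as it is for two-sided Robin, second order and Dirichlet-to-Neumann conditions. Then (17) takes place on its span, where the matrices (6) act as scalars. The proof of Theorem 7(i) shows that one of the four model problems has asymptotic factor at least $t^2$.

The examples lead to the following conclusions.

(1) An overlap satisfying the reflection condition makes every choice $\theta_1,\theta_2\in(0,1)$ safe on these three domains. On the interval, a smaller overlap does not.

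(2) On the square, the exponents $1/3$ and $1/5$ of the linear theory are lost in the worst case over obstacles. The exponent is $1/2$, and a Robin condition attains it.

(3) On the L-shaped domain, a common constant parameter gains nothing over the classical algorithm as $h\to0$, even without contact. The nodal parameters (12) lower the limiting factor from $1/4$ to $7-4\sqrt3$, under strict complementarity in the overlap.

We have not proved global convergence with $P_i^*$ when Condition C fails and the obstacles act inside the overlap. In that case, Theorem 5 is only a local statement.
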